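\documentclass{scrartcl}

\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\cQ}{\mathscr{Q}}
\newcommand{\cE}{\mathscr{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nop}{\mathrm{N}}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiterX{\pair}[2]{\langle}{\rangle}{#1, #2}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{mainthm}{Theorem}
\renewcommand{\themainthm}{\Alph{mainthm}}
\newtheorem{maincor}[mainthm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{xmp}[thm]{Example}

\title{A short proof of the quasi-convex Rockafellar theorem}
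\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Pascale and Pegon proved that cyclically quasi-monotone operators on a separable Banach space have lower semicontinuous quasi-convex potentials, and they identified the maximal operators in finite dimension. We give a short, self-contained proof of their whole theorem. The potential is a single explicit supremum, so that no extension to a total preorder, no convexification and no utility representation theorem is needed. The statements on maximality follow from one separation and one projection. These arguments are independent of the dimension, and show that every part of the theorem holds in all separable Banach spaces. As an application, the utility in the generalized Afriat theorem can be taken essentially non-satiated in infinite dimension too.
\end{abstract}

{\small
\noindent\textit{Keywords:} Quasi-convex potential, cyclical quasi-monotonicity, maximal quasi-monotone operator, normal cone, revealed preference.

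\smallskip
\noindent\textit{MSC 2020:} Primary 26B25, 47H05; Secondary 49J52, 91B16.
\par}

\tableofcontents

\section{Introduction}

Rockafellar's theorem \cite{Roc66,Roc70} identifies the maximal cyclically monotone operators with the subdifferentials of proper lower semicontinuous convex functions. Its existence part is proved by writing the potential down, as a supremum of affine functions indexed by finite paths. De Pascale and Pegon \cite{DP26a,DP26b} recently obtained the corresponding theorem for quasi-convex functions. Their potential is reached indirectly: a total preorder is selected with the axiom of choice, then regularized, and finally represented by a function.

We show that the quasi-convex potential can also be written down as a supremum, and that the formula can be checked in a few lines. We then give direct proofs of the statements on maximal operators, which remove their restriction to finite dimension.

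\paragraph{Setting and definitions}
We keep the notation of \cite{DP26a}. Throughout, $\X$ is a real Banach space with dual $\X^*$. An operator $T \colon \X \multimap \X^*$ is a subset of $\X \times \X^*$, with values $T(x) \coloneqq \{x^* : (x,x^*) \in T\}$. Maximality within a class of operators always refers to inclusion.

\begin{dfn}
\leavevmode
\begin{enumerate}[(i)]
\item A function $f \colon \X \to \R$ is \emph{quasi-convex} if all the sets $\{f \leq \ell\}$, $\ell \in \R$, are convex. It is \emph{essentially non-satiated} if each local minimizer $x$ of $f$ satisfies $f(x) < f(y)$ for all $y \neq x$.
\item An operator $T$ is \emph{cyclically quasi-monotone} if
\begin{equation}\tag{CQM}\label{CQM}
\min_{0 \leq i < N} \pair{x_i^*}{x_{i+1}-x_i} \leq 0
\end{equation}
whenever $N \geq 1$, $(x_i,x_i^*) \in T$ for $0 \leq i < N$, and $x_N = x_0$. It is \emph{quasi-monotone} if this holds for $N = 2$.
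\end{enumerate}
\end{dfn}

The \emph{normal cone operator} of $f \colon \X \to \R$ is given by
\[
\nop f(x) \coloneqq \{x^* \in \X^* : \pair{x^*}{y-x} \leq 0 \text{ whenever } f(y) \leq f(x)\}.
\]

\paragraph{Main result}
Let $\cQ_0(\X)$ be the class of lower semicontinuous quasi-convex functions from $\X$ to $\R$, and let $\cE_0(\X)$ consist of its essentially non-satiated members. A \emph{potential} of $T$ is a function $f \in \cQ_0(\X)$ with $T \subseteq \nop f$.

\begin{mainthm}\label{main_thm}
Let $\X$ be a separable Banach space and let $T \colon \X \multimap \X^*$.
\begin{enumerate}[label=(\arabic*)]
\item\label{A1} \emph{(Existence)} $T$ has a potential if and only if it is cyclically quasi-monotone.
\item\label{A2} \emph{(Maximal cyclical quasi-monotonicity)} The maximal cyclically quasi-monotone operators on $\X$ are exactly the operators $\nop f$ with $f \in \cE_0(\X)$.
\item\label{A3} \emph{(Nonuniqueness)} If $\X \neq \{0\}$, one of these operators has two potentials, neither of which is a nondecreasing function of the other.
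\item\label{A4} \emph{(Maximal quasi-monotonicity)} If $f \in \cE_0(\X)$, then $\nop f$ is maximal quasi-monotone.
\end{enumerate}
\end{mainthm}

\begin{rmk}[Comparison with the original statement]
This contains Theorem~A of \cite{DP26a,DP26b}, where items \ref{A2}--\ref{A4} are stated for finite-dimensional $\X$. In \cite{DP26b} a potential may take the value $+\infty$, with $\nop f$ empty at such points. This does not change item~\ref{A1}, because $\nop f \subseteq \nop(\arctan \circ f)$. Separability cannot be dropped from item~\ref{A1}, by \cite[Proposition~2.13]{DP26b}.
\end{rmk}

\begin{rmk}[What the proof uses]
Item~\ref{A1} is proved from the definitions and a countable basis of the topology, without the axiom of choice. In finite dimension, the other items require only the separation of a point from a closed convex set and the Euclidean projection. For the extension to infinite dimension we use the Hahn--Banach theorem and Ekeland's principle. No result of \cite{DP25,DP26a,DP26b} is assumed.
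\end{rmk}

\paragraph{Application to revealed preferences}
Item~\ref{A2} improves the generalized Afriat theorem \cite[Corollary~B]{DP26a}, in which the condition on local maximizers below is obtained only in finite dimension.

\begin{maincor}\label{cor_afriat}
Let $\X$ be a separable Banach space and let $\mathcal D \subseteq \X \times \X^*$. Suppose that no finite sequence $(x_k,p_k)_{0 \leq k < N}$ in $\mathcal D$, with $N \geq 1$ and $x_N \coloneqq x_0$, satisfies $\pair{p_k}{x_{k+1}} < \pair{p_k}{x_k}$ for all $k < N$. Then there is an upper semicontinuous quasi-concave function $u \colon \X \to \R$, all of whose local maximizers are strict global maximizers, such that $u(y) < u(x)$ whenever $(x,p) \in \mathcal D$ and $\pair{p}{y} < \pair{p}{x}$.
\end{maincor}

\paragraph{Related works}
Potentials were first constructed under additional hypotheses, for instance in \cite{Ren15,CER16,DP25}. The general existence proof in \cite{DP26a} passes to a maximal operator and shows, with a smooth renorming and Ekeland's principle, that certain unions of convex sets are convex. The revised version \cite{DP26b} dispenses with these steps, and is the simplest proof known to us. It extends the order induced by $T$ to a total preorder by the Arrow--Hansson theorem, builds a second total preorder from closed convex hulls, and applies Rader's representation theorem \cite{Rad63,Ric80}, whose proof itself consists of a construction followed by a regularization. Theorem~\ref{thm_formula} below replaces all three stages.

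Several of our ingredients come from these works. The order induced by $T$ was used in \cite{DP25}, and the reformulation in Lemma~\ref{lem_order}\,(i)--(ii) appears in \cite{DP26a,DP26b}. Summing $2^{-n}$ over a countable basis is the classical first step of Rader's argument. Distinguishing cases according to whether a third point lies between two given ones is also familiar in utility theory; see the proof of \cite[Lemma~2.10]{DP25}. Semicontinuous order-preserving functions for orders that are not total are studied in \cite{Son80,AR99}, and budget sets with convex complements are used in \cite{QT26} to obtain convex preferences. What we add is formula~\eqref{formula}, in which paths of length at least two yield strict monotonicity while semicontinuity and quasi-convexity are automatic.

The treatment of maximal operators in \cite[Section~4]{DP26a} relies on lineality spaces, finite positively spanning sets, relative interiors and the compactness of the dual unit sphere. Its plan and its restriction to finite dimension are kept in \cite{DP26b}. We need none of these tools. We do keep the device of adding a single pair to a maximal operator \cite[Lemma~3.2]{DP26a}, and our example of nonuniqueness is adapted from \cite[Example~4.10]{DP26a}. Lemma~\ref{lem_projection} is a standard fact of Bishop--Phelps type \cite{BP63}. Its use along a segment is in the spirit of the approximate mean value arguments of \cite{Zag88,ACL94}. For the general theory of maximal quasi-monotonicity, see \cite{AE13,BC19}.

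\paragraph{Structure of the proof and organization of the paper}
In Section~\ref{sec_existence} we note that the set of points reachable from a given point by ascending paths has a closed convex complement. A supremum of nonnegative multiples of the characteristic functions of these sets is therefore lower semicontinuous and quasi-convex, and only the coefficients have to be chosen. Section~\ref{sec_maximal} proves the two implications between maximality and essential non-satiation, and completes the proof of Theorem~\ref{main_thm}. Corollary~\ref{cor_afriat} is derived in Section~\ref{sec_application}.

\section{Cyclically quasi-monotone operators and existence of potentials}\label{sec_existence}

We first translate the problem into one about a strict order (Section~\ref{sec_order}), and then solve it (Section~\ref{sec_formula}). For $(x,x^*) \in \X \times \X^*$, put
\[
H(x,x^*) \coloneqq \{y \in \X : \pair{x^*}{y-x} > 0\}.
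\]
This is an open half-space, or the empty set if $x^* = 0$, and it does not contain $x$. For any $f \colon \X \to \R$, the definition of $\nop f$ reads
\begin{equation}\label{normal}
x^* \in \nop f(x) \iff f > f(x) \text{ on } H(x,x^*).
\end{equation}

\subsection{Ascending paths}\label{sec_order}

Given an operator $T$, a \emph{step} from $x$ to $y$ is a pair $(x,y)$ with $y \in H(x,x^*)$ for some $x^* \in T(x)$. An \emph{ascending path} is a finite succession of one or more steps, and it is an \emph{ascending cycle} if it ends where it starts. We write $x \prec y$ if some ascending path leads from $x$ to $y$. This relation is transitive. We set
\[
P(x) \coloneqq \{y : x \prec y\}, \qquad P_2(x) \coloneqq \bigcup_{z \in P(x)} P(z) \subseteq P(x).
\]
Thus $P_2(x)$ is the set of points reachable from $x$ in two steps or more.

\begin{lem}\label{lem_order}
Let $T$ be an operator and let $f \colon \X \to \R$.
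\begin{enumerate}[(i)]
\item $T$ is cyclically quasi-monotone if and only if $x \notin P(x)$ for every $x$.
\item $T \subseteq \nop f$ if and only if $f(x) < f(y)$ whenever $x \prec y$. In that case, $T$ is cyclically quasi-monotone.
\item For every $x$, the set $\X \setminus P(x)$ is closed and convex.
\end{enumerate}
\end{lem}

\begin{proof}
A violation of \eqref{CQM} is the same thing as an ascending cycle, which gives (i). By \eqref{normal}, $T \subseteq \nop f$ means that $f$ increases strictly along every step, or equivalently along every ascending path. This excludes cycles, which gives (ii). Looking at the last step of a path, we see that $P(x)$ is the union of the sets $H(z,z^*)$ over all $(z,z^*) \in T$ with $z = x$ or $x \prec z$. This gives (iii).
\end{proof}

\subsection{A formula for the potential}\label{sec_formula}

Let $\X$ be separable, and fix a basis $(O_n)_{n \geq 1}$ of its topology. For an open set $U$, define
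\[
\rho(U) \coloneqq \sum_{n \,:\, O_n \not\subseteq U} 2^{-n} \in [0,1].
\]
If $U \subsetneq V$ are open, some $O_n$ is contained in $V$ but not in $U$. Hence
\begin{equation}\label{strict}
U \subsetneq V \implies \rho(V) < \rho(U).
\end{equation}
This applies to the sets $P(x)$ and $P_2(x)$, which are open by Lemma~\ref{lem_order}\,(iii).

\begin{thm}[Explicit potential]\label{thm_formula}
If $T$ is a cyclically quasi-monotone operator on a separable Banach space $\X$, then
\begin{equation}\label{formula}
f(y) \coloneqq \sup_{z \prec y} \rho\bigl(P_2(z)\bigr), \qquad \text{with } \sup \emptyset \coloneqq 0,
\end{equation}
defines a potential $f \colon \X \to [0,1]$ of $T$.
\end{thm}

\begin{proof}
The set $\{f \leq \ell\}$ is empty for $\ell < 0$. For $\ell \geq 0$, it is the intersection of the closed convex sets $\X \setminus P(z)$ over all $z$ with $\rho(P_2(z)) > \ell$. So $f \in \cQ_0(\X)$.

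Let $x \prec y$. Every $w \prec x$ satisfies $P(x) \subseteq P_2(w)$, so that $f(x) \leq \rho(P(x))$. Moreover, there is a point $z \prec y$ with $P_2(z) \subsetneq P(x)$:
\begin{itemize}
\item if $y \notin P_2(x)$, take $z = x$, since $y \in P(x) \setminus P_2(x)$;
\item if $y \in P_2(x)$, take $z$ with $x \prec z \prec y$. Then $P_2(z) \subseteq P(z) \subseteq P(x)$, and $z \in P(x) \setminus P(z)$ by Lemma~\ref{lem_order}\,(i).
\end{itemize}
By \eqref{strict},
\[
f(x) \leq \rho\bigl(P(x)\bigr) < \rho\bigl(P_2(z)\bigr) \leq f(y),
\]
and Lemma~\ref{lem_order}\,(ii) gives $T \subseteq \nop f$.
\end{proof}

\begin{rmk}[Why two steps]
One cannot replace $P_2$ by $P$ in \eqref{formula}. On $\R$, let $T(x) = \{1\}$ for $x \leq 0$ and $T(x) = \emptyset$ for $x > 0$. Then $0 \prec 1$, but the modified formula takes the value $\rho(\mathopen]0,+\infty\mathclose[)$ at both points.
\end{rmk}

\section{Characterization of maximal operators}\label{sec_maximal}

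We show that maximality of $\nop f$ forces essential non-satiation (Section~\ref{sec_necessity}), and conversely (Section~\ref{sec_sufficiency}). Both implications hold in an arbitrary Banach space $\X$.

\subsection{Necessity of essential non-satiation}\label{sec_necessity}

\begin{prp}\label{prp_necessity}
If $f \colon \X \to \R$ is quasi-convex and $\nop f$ is maximal cyclically quasi-monotone, then $f$ is essentially non-satiated.
\end{prp}

\begin{proof}
We first show that, for every $(a,a^*) \in \X \times \X^*$,
\begin{equation}\label{upgrade}
f \geq f(a) \text{ on } H(a,a^*) \implies f > f(a) \text{ on } H(a,a^*).
\end{equation}
Under the left-hand condition, $f$ does not decrease along any step of the operator $\nop f \cup \{(a,a^*)\}$, and it increases strictly along the steps that do not start at $a$. An ascending cycle would contain such a step, because its consecutive points are distinct. So there is no ascending cycle. Maximality gives $a^* \in \nop f(a)$, and \eqref{upgrade} follows from \eqref{normal}.

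Let $x$ be a local minimizer of $f$. The set $S \coloneqq \{f < f(x)\}$ is convex, and $x$ is not in its closure. Suppose that $S$ contains a point $s$. Separate $x$ strictly from $S$ by some $a^* \in \X^*$, and choose $a$ on the segment $[s,x]$ with
\[
\sup_{y \in S} \pair{a^*}{y} < \pair{a^*}{a} < \pair{a^*}{x}.
\]
Quasi-convexity gives $f(a) \leq f(x)$, and $a \notin S$, so $f(a) = f(x)$. The half-space $H(a,a^*)$ misses $S$ and contains $x$, which contradicts \eqref{upgrade}.

Hence $S$ is empty. Now \eqref{upgrade} shows that $f > f(x)$ on every set $H(x,x^*)$, and these sets cover $\X \setminus \{x\}$.
\end{proof}

\subsection{Maximality of normal cone operators}\label{sec_sufficiency}

For the converse we project a point onto a sublevel set. The next lemma isolates the two properties of the projection that we need.

\begin{lem}\label{lem_projection}
Let $C \subseteq \X$ be closed and convex, and let $w \in C$ and $v \notin C$. There are $y \in C$ and $y^* \in \X^*$ such that $\norm{y-v} \leq \norm{w-v}$ and such that $H(y,y^*)$ contains $v$ and misses $C$.
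\end{lem}

\begin{proof}
In a Hilbert space, let $y$ be the projection of $v$ onto $C$ and let $y^* = v-y$. (This case suffices for Theorem~\ref{main_thm} in finite dimension, where the norm may be taken Euclidean.)

In general we use Ekeland's principle \cite{Eke74}: if $\varphi$ is continuous and nonnegative on a complete metric space $(M,d)$, and if $w \in M$ and $\varepsilon > 0$, then some $y \in M$ with $\varphi(y) \leq \varphi(w)$ minimizes $\varphi + \varepsilon\, d(\cdot,y)$. It provides $y \in C$, with $\norm{y-v} \leq \norm{w-v}$, that minimizes over $C$ the continuous convex function
\[
\psi \coloneqq \norm{\cdot - v} + \tfrac12 \norm{\cdot - y}.
\]
The open convex set $G \coloneqq \{\psi < \psi(y)\}$ misses $C$. Since $\psi(v) = \frac12 \norm{y-v} < \psi(y)$, it contains the segment $[v,y\mathclose[$. By the Hahn--Banach theorem, there are $y^* \in \X^*$ and $\alpha \in \R$ with $y^* > \alpha$ on $G$ and $y^* \leq \alpha$ on $C$. As $y$ lies in $C$ and in the closure of $G$, we have $\alpha = \pair{y^*}{y}$. Thus $H(y,y^*)$ contains $G$ and misses $C$.
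\end{proof}

\begin{prp}\label{prp_sufficiency}
If $f \in \cE_0(\X)$, then $\nop f$ is maximal quasi-monotone.
\end{prp}

\begin{proof}
The operator $\nop f$ is quasi-monotone by Lemma~\ref{lem_order}\,(ii). Let $(x,x^*) \notin \nop f$ and put $H \coloneqq H(x,x^*)$. We look for $(y,y^*) \in \nop f$ with $y \in H$ and $x \in H(y,y^*)$, since no quasi-monotone operator can then contain both pairs.

By \eqref{normal}, some $z_0 \in H$ satisfies $f(z_0) \leq f(x)$. We claim that some $z \in H$ satisfies $f(z) < f(x)$. Otherwise $z_0$ would minimize $f$ on the open set $H$, with $f(z_0) = f(x)$ and $z_0 \neq x$, against essential non-satiation.

The closed convex set $C \coloneqq \{f \leq f(z)\}$ contains $z$ but not $x$. So it meets $[z,x]$ in a segment $[z,w]$, with $w \in [z,x\mathclose[ \subseteq H$. Choose $v \in \mathopen]w,x\mathclose[$ so close to $w$ that $H$ contains the closed ball of center $w$ and radius $2\norm{w-v}$. Let $(y,y^*)$ be given by Lemma~\ref{lem_projection}. Then $y$ lies in that ball, hence in $H$. As $H(y,y^*)$ misses $C$, we have $f > f(z) \geq f(y)$ on this half-space, so $y^* \in \nop f(y)$. Finally, the affine function $\pair{y^*}{\cdot - y}$ is nonpositive at $w$ and positive at $v \in \mathopen]w,x\mathclose[$. It is therefore positive at $x$, that is, $x \in H(y,y^*)$.
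\end{proof}

\subsection{Proof of Theorem A}

The last ingredient is an example. On the real line, the functions $x \mapsto \max\{cx,-x\}$, $c > 0$, share the same normal cone operator, as in \cite[Example~4.10]{DP26a}. The following variant works in every nonzero space.

\begin{xmp}[Nonuniqueness]\label{xmp_nonuniqueness}
Take $e \in \X$ and $e^* \in \X^*$ with $\pair{e^*}{e} = 1$. For $c > 0$, let
\[
f_c(x) \coloneqq
\begin{cases}
\norm{x}/(1+\norm{x}) & \text{if } x \in \ker e^*,\\
1 + \max\{c\pair{e^*}{x}, -\pair{e^*}{x}\} & \text{otherwise.}
\end{cases}
\]
The set $\{f_c \leq \ell\}$ is a closed ball of $\ker e^*$, independent of $c$, if $0 \leq \ell < 1$. It is the slab $\{1-\ell \leq e^* \leq (\ell-1)/c\}$ if $\ell \geq 1$. Also, $f_c(tx) < f_c(x)$ for $x \neq 0$ and $0 \leq t < 1$. Therefore $f_c \in \cE_0(\X)$.

The operator $\nop f_c$ does not depend on $c$. At a point $x \in \ker e^*$, the set $\{f_c \leq f_c(x)\}$ is itself independent of $c$. Any other point $x$ lies on a face of the slab $\{f_c \leq f_c(x)\}$, which has positive width, so that $\nop f_c(x)$ is the closed half-line generated by $\pair{e^*}{x}\, e^*$. However, $f_c(e) = 1+c$ and $f_c(-e) = 2$. Thus $f_{1/2}$ and $f_2$ order the points $e$ and $-e$ in opposite ways, and neither is a nondecreasing function of the other.
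\end{xmp}

\begin{proof}[Proof of Theorem~\ref{main_thm}]
Item~\ref{A1} follows from Lemma~\ref{lem_order}\,(ii) and Theorem~\ref{thm_formula}, and item~\ref{A4} is Proposition~\ref{prp_sufficiency}.

For item~\ref{A2}, let $T$ be maximal cyclically quasi-monotone and let $f$ be a potential of $T$. Since $\nop f$ is cyclically quasi-monotone, $T = \nop f$, and $f \in \cE_0(\X)$ by Proposition~\ref{prp_necessity}. Conversely, if $f \in \cE_0(\X)$, then $\nop f$ is cyclically quasi-monotone. By item~\ref{A4} it has no proper quasi-monotone extension, hence no proper cyclically quasi-monotone extension.

Item~\ref{A3} follows from item~\ref{A2} and Example~\ref{xmp_nonuniqueness}.
\end{proof}

\section{Application to revealed preferences}\label{sec_application}

The passage from data sets to operators is that of \cite[Section~5.1]{DP26a}. The only change is that item~\ref{A2} is now available in infinite dimension.

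\begin{proof}[Proof of Corollary~\ref{cor_afriat}]
The hypothesis says that $T \coloneqq \{(x,-p) : (x,p) \in \mathcal D\}$ is cyclically quasi-monotone. Since \eqref{CQM} involves finitely many pairs at a time, Zorn's lemma provides a maximal cyclically quasi-monotone extension of $T$. By Theorem~\ref{main_thm}, it equals $\nop f$ for some $f \in \cE_0(\X)$. If $(x,p) \in \mathcal D$ and $\pair{p}{y} < \pair{p}{x}$, then $y \in H(x,-p)$, so $f(y) > f(x)$ by \eqref{normal}. The function $u \coloneqq -f$ has all the required properties.
\end{proof}

\end{document}
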